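\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\boldsymbol{\vartheta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the exact minimax rate of convergence of over-parametrized Transformer classifiers trained by gradient descent}

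\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Binary classification is studied under a hierarchical composition model for the a posteriori probability and a margin condition with finite exponent. It is shown that the over-parametrized Transformer classifier of Kohler and Krzy\.zak, trained by projected gradient descent on the logistic loss, attains the minimax rate of convergence without any logarithmic factor once its truncation level and its size are chosen differently. In the absence of a margin condition this at least doubles the exponent known for this classifier. Splitting of the sample gives the same rates without knowledge of the model. A reduction from a noisy parity problem indicates that rates which are free of the input dimension cannot be attained in polynomial time.

\section{Introduction}\label{se1}

\subsection{Scope of this article}
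A statistical guarantee for a Transformer network should cover the way in which the network is trained. Kohler and Krzy\.zak (2023) gave such a guarantee. They combined many randomly initialized Transformer encoders, trained all weights by gradient descent, and obtained a rate of convergence which does not depend on the input dimension. Their rate is, however, much slower than that of empirical risk minimizers, and without further assumptions it is never faster than $n^{-1/6}$. This article shows that the loss can be avoided completely. We keep the type of network, the initialization, the loss function and the training algorithm, change the values of some parameters, and obtain a rate which no classifier can improve by more than a constant factor.

\subsection{Pattern recognition}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\R^{dl}\times\{-1,1\}$. We think of $X$ as a sequence of $l$ tokens from $\R^d$ and of $Y$ as its label. Write $m(x)=\PROB\{Y=1|X=x\}$ for the a posteriori probability. The Bayes classifier $\eta^*$ equals $1$ where $m\ge 1/2$ and $-1$ elsewhere. A classifier $\eta_n:\R^{dl}\to\{-1,1\}$ computed from the $n$ observations is judged by
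\begin{equation}\label{excess}
\EE(\eta_n)=\PROB\{\eta_n(X)\ne Y\}-\PROB\{\eta^*(X)\ne Y\}
=\EXP\left\{|2m(X)-1|\cdot 1_{\{\eta_n(X)\ne\eta^*(X)\}}\right\}
\end{equation}
(cf.\ Theorem 2.2 in Devroye, Gy\"orfi and Lugosi (1996)). The probabilities include the sample and any randomization of the classifier.

Our assumption on $m$ is the hierarchical composition model of Schmidt-Hieber (2020) and Kohler and Langer (2021). It is convenient to include the bound on the derivatives in the notion of smoothness.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call $g:\R^K\to\R$ $(p,C)$-smooth if its partial derivatives of orders $0,\dots,q$ exist and are bounded in absolute value by $C$, and if each partial derivative $\partial g$ of order $q$ satisfies $|\partial g(x)-\partial g(z)|\le C\|x-z\|^s$ for all $x,z\in\R^K$.
\end{definition}

\begin{definition}
Let $\P\subset(0,\infty)\times\N$ be finite and nonempty. The class $\HH(0,\P,C)$ consists of the coordinate functions on $\R^{dl}$. The class $\HH(\kappa+1,\P,C)$ consists of all functions $g(f_1,\dots,f_K)$, where $(p,K)\in\P$, $g:\R^K\to\R$ is $(p,C)$-smooth and $f_1,\dots,f_K\in\HH(\kappa,\P,C)$.
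\end{definition}

The complexity of $\HH(\kappa,\P,C)$ is measured by
\begin{equation}\label{gamma}
\gamma=\bar p^{\,1-\kappa}\cdot\max_{(p,K)\in\P}\frac Kp,
\qquad\mbox{where}\quad \bar p=\min\Big\{1,\min_{(p,K)\in\P}p\Big\}.
\end{equation}
Kohler and Krzy\.zak (2023) assume $p\ge1$ throughout, in which case $\gamma=\max K/p$. We also allow for the margin condition of Tsybakov (2004), which concerns the function
\[
G(t)=\PROB\{|2m(X)-1|\le t\}.
\]

\begin{definition}
Fix $A\ge1$, $C\ge2$, $\kappa\in\N$ and $\P$. For $\alpha\in[0,\infty]$ let $\CC_\alpha$ be the class of all distributions of $(X,Y)$ such that $X\in[-A,A]^{dl}$ almost surely, $m\in\HH(\kappa,\P,C)$, and
\[
G(t)\le C t^\alpha\ \mbox{ for all }t>0\quad(\mbox{if }\alpha<\infty),
\qquad G(1/C)=0\quad(\mbox{if }\alpha=\infty).
\]
\end{definition}

For $\alpha=0$ the condition on $G$ is void. No density of $X$ is required.

\subsection{Learning of a transformer encoder}
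The classifier is the sign of
\[
\sum_{k=1}^{K_n}w_k\cdot T_{\beta_n}f_{\vartheta_k}(x),\qquad w_k\ge0,\quad\sum_{k=1}^{K_n}w_k\le1,
\]
where the $f_{\vartheta_k}$ are Transformer networks and $T_{\beta_n}$ truncates at $\pm\beta_n$. The inner weights $\vartheta_k$ start at random values, the outer weights $w_k$ start at zero, and both are updated by projected gradient descent on the empirical logistic loss.

The decisive parameter is $\beta_n$. Kohler and Krzy\.zak (2023) take $\beta_n$ of order $\log n$ and estimate the log-odds of $m$. They bound the logistic risk by a global Rademacher complexity, and passing to the misclassification probability then costs a square root. We let $\beta_n$ tend to zero. It is at most of the order of the smallest value of $|2m-1|$ whose sign the data can determine. In this range the logistic loss lies between two affine functions of the network output which are close enough for our purpose. An affine functional has the same supremum over convex combinations as over single networks, so the over-parametrization costs nothing, even under a margin condition.

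\subsection{Main results}
For $\P\subset[1,\infty)\times\N$, Theorem 1 a) in Kohler and Krzy\.zak (2023) gives
\begin{equation}\label{old}
\EE(\eta_n)\le c\cdot(\log n)^3\cdot\max_{(p,K)\in\P}n^{-\min\left\{\frac{p}{2(2p+K)},\frac16\right\}}.
\end{equation}
Under the same assumptions on the distribution we obtain
\[
\EE(\eta_n)\le c\cdot\max_{(p,K)\in\P}n^{-\frac{p}{2p+K}}.
\]
More generally, for every finite $\P\subset(0,\infty)\times\N$ and every $\alpha\in[0,\infty)$ we show
\begin{equation}\label{new}
\sup_{\CC_\alpha}\EE(\eta_n)\le c\cdot n^{-\frac{1+\alpha}{2+\alpha+\gamma}},
\end{equation}
and we give a matching lower bound. Under the additional assumption in part b) of their theorem, where their bound is at best $(\log n)^6n^{-1/3}$, we obtain $(\log n)/n$. A single classifier, which uses none of $A,C,\kappa,\P,\alpha$, attains all these rates. The number of gradient descent steps may be polynomial in $n$.

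The number $K_n$ of networks remains superpolynomial. We show that, under a well-known conjecture on noisy parities, no polynomial time classifier has a rate whose exponent stays bounded away from zero as $dl$ and $\kappa$ grow.

\subsection{Discussion of related results}
The Transformer architecture is due to Vaswani et al. (2017). The variant with maximal attention used here goes back to Gurevych, Kohler and \c{S}ahin (2022). They obtained (\ref{new}) for $\alpha=0$ and $p\ge1$ up to a logarithmic factor, for a classifier defined by a global least squares fit. Recent minimax results for Transformers concern regression with H\"older smooth functions (Lai and Sun (2026)) and, up to a logarithmic factor, classification of functional data (arXiv:2612.09337).

The value of the minimax rate is essentially known. For a single smooth function it appears in Audibert and Tsybakov (2007). For compositions of functions with a common smoothness and order it was determined by Zhang, Shi and Zhou (2025), which is the closest result on the statistical side. They attain it exactly with a specially constructed estimate. For ReLU networks they obtain it with $(\log n)^3/n$ in place of $1/n$, assuming that a global minimizer of the empirical hinge risk is available. For the logistic loss, Zhang, Shi and Zhou (2024) obtained optimal rates for the logistic risk up to logarithmic factors, but a suboptimal rate for the misclassification probability.

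On the algorithmic side the closest result besides (\ref{old}) is that of Kohler and Krzy\.zak (2025), where feedforward regression estimates learned by gradient descent reach a nearly optimal $L_2$ rate in hierarchical composition models. The corresponding plug-in rule is nearly optimal for $\alpha=0$. For $\alpha>0$ the comparison inequality in Lemma 5.2 of Audibert and Tsybakov (2007) turns even the optimal $L_2$ rate only into the exponent $(1+\alpha)/(2+\alpha+\gamma+\alpha\gamma/2)$, which is smaller than that in (\ref{new}). We know of no earlier network classifier trained by gradient descent which attains the exponent in (\ref{new}) on these classes for $\alpha>0$, and of no network classifier, however trained, which attains (\ref{new}) for compositions without an additional factor. Whether gradient descent can achieve this dimension reduction at less than exponential cost is mentioned as unknown in Kohler, Krzy\.zak and Molinero R\"omer (2026). Our reduction gives a conditional negative answer for polynomial cost. It follows the approach of deriving hardness of learning from random constraint satisfaction problems, cf.\ Daniely, Linial and Shalev-Shwartz (2013).

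Several ideas in our proofs come from earlier work. Lecu\'e (2007a) observed that convex aggregation is no harder than model selection for a loss which is affine on the range of the functions. Adaptation to the margin and the complexity by splitting of the sample is studied in Lecu\'e (2007b). The symmetrization with an offset follows Liang, Rakhlin and Sridharan (2015). The counting of polynomial pieces follows Bartlett et al. (2019) and its adaptation to Transformers in Gurevych, Kohler and \c{S}ahin (2022). The comparison of the iterates with an average of well initialized networks is taken from Kohler and Krzy\.zak (2023).

To remove the last logarithm we let many grid cells share a small dictionary of local corrections. Yarotsky (2017) used this device for univariate Lipschitz functions. Logarithmic gains for fully connected ReLU networks were shown by Shen, Yang and Zhang (2022) and, for all orders of smoothness, by Nagler (2026), who deduces the exact minimax rate for least squares estimation of a H\"older smooth regression function. For compositions, the least squares bound of Nagler and Langer (2026) contains a logarithmic factor. We need a version for sparse Transformers of constant depth with perturbed weights, and we prove it directly.

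\subsection{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, and $\|f\|_{\infty,B}=\sup_{x\in B}|f(x)|$. The Euclidean projection onto a closed convex set $B$ is $Proj_B$. We set $\sigma(z)=\max\{z,0\}$ and $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. For a function $g$ of $(x,y)$ we put
\[
Pg=\int g\,d\PROB_{(X,Y)},\qquad P_ng=\frac1n\sum_{i=1}^ng(X_i,Y_i).
\]
For a class $\U$ of functions on $\R^{dl}$, let $\NN_n(\U)$ be the smallest number $\NN$ such that for all $x_1,\dots,x_n$ there are $u_1,\dots,u_\NN\in\U$ with $\min_j\max_i|u(x_i)-u_j(x_i)|\le1/n$ for every $u\in\U$. In general statements, suprema over $\U$ are assumed to be measurable. The classes to which we apply them are finite or semialgebraic, where this holds.

The letters $c,c',c_1,c_2,\dots$ denote positive constants, and $c,c'$ may change from one occurrence to the next. Constants, and the meaning of ``$n$ sufficiently large'', may depend on $d,l,A,C,\kappa,\P,\alpha$ and on those parameters of the estimate which are held fixed as $n$ grows. They do not depend on the distribution within $\CC_\alpha$.

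\subsection{Outline}
Section \ref{se2} defines the classifier and Section \ref{se3} states the results. Section \ref{se4} bounds the misclassification probability of a convex combination of arbitrary networks trained by gradient descent. Section \ref{se5} proves the main results, using lemmas which are collected in the appendix.

\section{Definition of the estimate}\label{se2}

The construction is that of Kohler and Krzy\.zak (2023). Only the values of the parameters differ, together with the convention that the output $0$ is classified as $1$.

\subsection{Topology of the Transformer networks}
A network has $N$ layers with $h$ attention heads each. Fix $d_{key}\ge4$ and set
\[
I=d+l+4,\qquad d_{model}=h\cdot I,\qquad d_{ff}=2h+2.
\]
The $j$-th token of the input $x=(x_1,\dots,x_l)$ is encoded as
\[
z_{0,j}=(x_j,1,e_j,0,\dots,0)\in\R^{d_{model}},
\]
where $e_j$ is the $j$-th unit vector in $\R^l$. In layer $r\in\{1,\dots,N\}$, head $s\in\{1,\dots,h\}$ has matrices $W_{query,r,s},W_{key,r,s}\in\R^{d_{key}\times d_{model}}$ and $W_{value,r,s}\in\R^{I\times d_{model}}$. It computes the scores and the values
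\[
a_{r,s,i,j}=\langle W_{query,r,s}z_{r-1,i},W_{key,r,s}z_{r-1,j}\rangle,\qquad v_{r,s,j}=W_{value,r,s}z_{r-1,j}
\]
for $i,j\in\{1,\dots,l\}$. Its output for token $i$ is $\bar y_{r,s,i}=a_{r,s,i,\hat j}\cdot v_{r,s,\hat j}\in\R^I$, where $\hat j$ is the smallest index $j$ which maximizes $a_{r,s,i,j}$. The layer continues with
\begin{align*}
y_{r,i}&=z_{r-1,i}+(\bar y_{r,1,i},\dots,\bar y_{r,h,i}),\\
z_{r,i}&=y_{r,i}+W_{r,2}\,\sigma(W_{r,1}y_{r,i}+b_{r,1})+b_{r,2}.
\end{align*}
Here $W_{r,1}\in\R^{d_{ff}\times d_{model}}$, $W_{r,2}\in\R^{d_{model}\times d_{ff}}$, $b_{r,1}\in\R^{d_{ff}}$, $b_{r,2}\in\R^{d_{model}}$, and $\sigma$ acts componentwise. A final network with two hidden neurons produces
\[
f_\vartheta(x)=\sum_{j=1}^2v_j^{(1)}\cdot\sigma\left(v_{j,1}^{(0)}\cdot z_{N,1}^{(d+l+2)}+v_{j,0}^{(0)}\right),
\]
where $z_{N,1}^{(d+l+2)}$ is component $d+l+2$ of $z_{N,1}$ and $\vartheta$ is the vector of all weights above. For $\bw=(w_1,\dots,w_{K_n})$ and $\bt=(\vartheta_1,\dots,\vartheta_{K_n})$ we set
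\begin{equation}\label{comb}
f_{\bw,\bt}(x)=\sum_{k=1}^{K_n}w_k\cdot T_{\beta_n}f_{\vartheta_k}(x).
\end{equation}

\subsection{Initialization of the weights}\label{se2init}
Fix any $c_1,c_2\ge1$ and $\tau\in\{1,\dots,d+l+1\}$. We start from $\bw^{(0)}=0$ and from independent vectors $\vartheta_1^{(0)},\dots,\vartheta_{K_n}^{(0)}$, each generated as follows.
\begin{enumerate}
\item[(I1)] Draw all weights independently and uniformly from $[-c_1n^{c_2},c_1n^{c_2}]$.
\item[(I2)] In each row of each attention matrix, each row of each $W_{r,1}$ and each column of each $W_{r,2}$, keep $\tau$ positions, chosen uniformly and independently, and set the other entries to zero.
\item[(I3)] For all $r$ and $s$, set to zero $W_{query,r,1}$, $W_{key,r,1}$, the first $d+l+1$ columns of $W_{r,2}$, and those entries in the last two rows of $W_{query,r,s}$ and $W_{key,r,s}$ whose column index exceeds $d+l+1$.
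\end{enumerate}
Step (I3) is kept only for agreement with the original definition; the proofs hold with or without it.

\subsection{Learning of the weights of the transformer network}
Let $\varphi(z)=\log(1+e^{-z})$ and
\[
F_n(\bw,\bt)=\frac1n\sum_{i=1}^n\varphi(Y_i\cdot f_{\bw,\bt}(X_i)).
\]
Let $\W=\{\bw\in[0,1]^{K_n}:\sum_kw_k\le1\}$. Fix any $c_3>0$, and let $\mathcal B$ be the set of all $\bt$ which vanish at the positions set to zero in (I2) and (I3) and satisfy $\|\bt-\bt^{(0)}\|\le c_3$. With the stepsize $\lambda_n=1/t_n$ we compute, for $t=0,\dots,t_n-1$,
\begin{align}
\bw^{(t+1)}&=Proj_\W\left(\bw^{(t)}-\lambda_n\nabla_\bw F_n(\bw^{(t)},\bt^{(t)})\right),\label{gdw}\\
\bt^{(t+1)}&=Proj_{\mathcal B}\left(\bt^{(t)}-\lambda_n\nabla_{\bt}F_n(\bw^{(t)},\bt^{(t)})\right).\label{gdt}
\end{align}
A partial derivative in (\ref{gdt}) which does not exist may be defined by any measurable rule.

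\subsection{Definition of the estimate}
We keep the iterate with the smallest empirical loss:
\begin{equation}\label{est}
\hat t\in\arg\min_{0\le t\le t_n}F_n(\bw^{(t)},\bt^{(t)}),\qquad
\eta_n(x)=\begin{cases}1&\mbox{if }f_{\bw^{(\hat t)},\bt^{(\hat t)}}(x)\ge0,\\-1&\mbox{otherwise.}\end{cases}
\end{equation}

We also define a version $\hat\eta_n$ with data-dependent parameters. Let $n'=\lceil n/2\rceil$. For each $(h,N)\in\{1,\dots,n'\}^2$ compute (\ref{est}) from the first $n'$ observations, using the truncation level $1/n'$, $\lceil e^n\rceil$ networks and $n$ gradient descent steps. Among these classifiers let $\hat\eta_n$ be one with the fewest errors on the remaining observations.

\section{Main results}\label{se3}

Recall the definition (\ref{gamma}) of $\gamma$.

\begin{theorem}\label{th1}
There is $N_0=N_0(\kappa,\P)$ such that for every fixed $N\ge N_0$ there is a constant $c_4$ with the following property. Define $\eta_n$ as in Section \ref{se2}, where
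\begin{equation}\label{Kt}
K_n\ge n^{c_4h}\qquad\mbox{and}\qquad\left(t_n\le\sqrt{K_n}\quad\mbox{or}\quad t_n\ge n\cdot K_n\right).
\end{equation}

\noindent\textbf{a)} Let $0\le\alpha<\infty$ and choose
\[
h=\left\lceil\frac{n^{\gamma/(2+\alpha+\gamma)}}{\log n}\right\rceil,\qquad\frac1n\le\beta_n\le n^{-\frac1{2+\alpha+\gamma}}.
\]
Then for $n$ sufficiently large
\[
\sup_{\CC_\alpha}\EE(\eta_n)\le c_5\cdot n^{-\frac{1+\alpha}{2+\alpha+\gamma}}.
\]

\noindent\textbf{b)} Let $h$ be a sufficiently large constant and $1/n\le\beta_n\le1/(8C)$. Then for $n$ sufficiently large
\[
\sup_{\CC_\infty}\EE(\eta_n)\le c_6\cdot\frac{\log n}n.
\]
\end{theorem}

The rate in part a) is exact. The following lower bound adapts those of Audibert and Tsybakov (2007) and Zhang, Shi and Zhou (2025) to our classes.

\begin{theorem}\label{th2}
Let $0\le\alpha<\infty$. Assume that the maximum in (\ref{gamma}) is attained at a pair with $K\le dl$, and that $C$ is sufficiently large, depending on $\P$. Then every classifier $\tilde\eta_n$, randomized or not, satisfies for all $n$
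\[
\sup_{\CC_\alpha}\EE(\tilde\eta_n)\ge c_7\cdot n^{-\frac{1+\alpha}{2+\alpha+\gamma}}.
\]
\end{theorem}

Knowledge of the class is not needed.

\begin{theorem}\label{th3}
For all $A,C,\kappa,\P$ and all $\alpha\in[0,\infty]$, the bounds of Theorem \ref{th1} hold, with other constants, for the classifier $\hat\eta_n$.
\end{theorem}

Our last result concerns the computational cost. In the \emph{noisy $k$-XOR problem} of size $M$ there are unknown bits $b_{j,i}\in\{0,1\}$ $(j=1,\dots,k,\ i=1,\dots,M)$. An example consists of a uniformly distributed $\bi=(i_1,\dots,i_k)\in\{1,\dots,M\}^k$ and the label $\chi(\bi)=(-1)^{b_{1,i_1}+\dots+b_{k,i_k}}$, flipped with probability $1/4$. An algorithm solves the problem if, for all values of the bits, it predicts $\chi$ at a new uniform $\bi$ from independent examples with error probability at most $1/10$.

\begin{theorem}\label{th4}
Let $k=dl$, let $\P$ contain a pair $(p,K)$ with $K\ge2$, let $\kappa\ge\lceil\log_2k\rceil+2$, and let $C$ be sufficiently large, depending on $\P$. Suppose that a classifier computable in polynomial time satisfies $\sup_{\CC_0}\EE(\tilde\eta_n)=O(n^{-\rho})$ for some $\rho>0$. Then the noisy $k$-XOR problem can be solved in time polynomial in $M$ from $O(M^{p^2/\rho})$ examples.
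\end{theorem}

\begin{remark}
Theorem 1 b) in Kohler and Krzy\.zak (2023) assumes that, for every $n$, the larger of the odds $m(X)/(1-m(X))$ and $(1-m(X))/m(X)$ exceeds $n^{1/3}$ with probability at least $1-n^{-1/3}$. These events decrease in $n$, so the assumption forces $m(X)\in\{0,1\}$ almost surely. It is therefore covered by Theorem \ref{th1} b). We do not claim that the factor $\log n$ in this case is necessary.
\end{remark}

\begin{remark}
In part a), (\ref{Kt}) asks for $\log K_n\ge c\cdot n^{\gamma/(2+\alpha+\gamma)}$. If $\gamma\le2+\alpha$, this follows from the condition $K_n/\exp((\log n)^3\sqrt n)\to\infty$ of Kohler and Krzy\.zak (2023). Otherwise we use more networks than they do. If $\gamma>2$ and their $K_n$ is kept, inequality (\ref{oracle}) below with $h=\lceil\sqrt n/\log n\rceil$ and $\beta_n=1/n$ gives the rate $n^{-1/(2\gamma)}$ on $\CC_0$. This is still faster than the rate $(\log n)^3n^{-1/(4+2\gamma)}$ in (\ref{old}).
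\end{remark}

\begin{remark}
Condition (\ref{Kt}) admits the original choice $t_n=nK_n$, and it also admits a single step. As in Kohler and Krzy\.zak (2023), good inner weights are supplied by the random initialization, and gradient descent serves to weight the networks. Theorem \ref{th1} makes no claim that representations are learned, and none about truncation levels of order $\log n$.
\end{remark}

\begin{remark}
It is widely conjectured that polynomial time algorithms cannot solve the noisy $k$-XOR problem from $O(M^a)$ examples if $a<k/2$. See Barak and Moitra (2016) and Feldman, Perkins and Vempala (2018) for evidence in restricted models of computation. Under this unproved conjecture, Theorem \ref{th4} gives $\rho\le2p^2/(dl)$. In contrast, for $\P\subset[1,\infty)\times\N$ the exponent in Theorem \ref{th1} depends neither on $dl$ nor on $\kappa$. None of our theorems uses the conjecture.
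\end{remark}

\section{A general result}\label{se4}

In this section $\{f_\vartheta:\vartheta\in\Theta\}$ is any family of functions on $\R^{dl}$, indexed by a subset $\Theta$ of a Euclidean space. Let $\vartheta_1^{(0)},\dots,\vartheta_{K_n}^{(0)}$ be independent and identically distributed in $\Theta$, and independent of the sample and of $(X,Y)$. Let $\bt^{(1)},\dots,\bt^{(t_n)}\in\Theta^{K_n}$ be any measurable functions of the sample and the initialization such that
\begin{equation}\label{inner}
\bt^{(1)}=\bt^{(0)}\qquad\mbox{and}\qquad\|\bt^{(t)}-\bt^{(0)}\|\le c_3\quad(t=1,\dots,t_n).
\end{equation}
Define $\eta_n$ by (\ref{comb}), (\ref{gdw}) and (\ref{est}), with $\bw^{(0)}=0$ and $\lambda_n=1/t_n$. Set
\[
u_\vartheta=\frac{T_{\beta_n}f_\vartheta}{\beta_n},\qquad\U=\{0\}\cup\{u_\vartheta:\vartheta\in\Theta\}.
\]

\begin{theorem}\label{th5}
Let $0<\epsilon\le1$, $\delta>0$ and $1/n\le\beta_n\le\epsilon/8$, and let $t_n\le\sqrt{K_n}$ or $t_n\ge nK_n$. Let $\Theta^*\subseteq\Theta$ be such that every $\vartheta\in\Theta$ with $\|\vartheta-\vartheta^*\|\le\delta$ for some $\vartheta^*\in\Theta^*$ satisfies
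\begin{equation}\label{good}
\eta^*(x)f_\vartheta(x)\ge\beta_n\qquad\mbox{for all }x\in supp(X)\mbox{ with }|2m(x)-1|>\epsilon.
\end{equation}
Assume that $\omega=\PROB\{\vartheta_1^{(0)}\in\Theta^*\}$ satisfies
\begin{equation}\label{many}
\omega\sqrt{K_n}\ge n^2\left(1+c_3^2/\delta^2\right).
\end{equation}
Then
\[
\EE(\eta_n)\le10\,\epsilon\,G(\epsilon)+200\cdot\frac{\log(2\NN_n(\U))}{n\epsilon}.
\]
\end{theorem}

\begin{remark}
The first term accounts for the points where good networks may have the wrong sign. The second is the generalization error of a single network and does not involve $K_n$. No continuity of $\vartheta\mapsto f_\vartheta$ is assumed, and $c_3$ need not be small.
\end{remark}

\noindent\textbf{Proof of Theorem \ref{th5}.}
The assumptions imply $n\ge8$. For $u:\R^{dl}\to[-1,1]$ put
\begin{equation}\label{DG}
\Delta_u(x)=\frac{1-\eta^*(x)u(x)}2\in[0,1],\qquad
\Gamma_u(x,y)=\frac{y(\eta^*(x)-u(x))}2=y\,\eta^*(x)\Delta_u(x).
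\end{equation}
Both are affine in $u$, and conditioning on $X$ gives
\begin{equation}\label{PG}
P\Gamma_u=\int|2m(x)-1|\,\Delta_u(x)\,\PROB_X(dx).
\end{equation}
The functions $u_t=f_{\bw^{(t)},\bt^{(t)}}/\beta_n$ belong to the convex hull of $\U$. Write $\hat u=u_{\hat t}$. If $\eta_n(x)\ne\eta^*(x)$, then $\Delta_{\hat u}(x)\ge1/2$. Hence
\begin{equation}\label{compare}
\int|2m(x)-1|\cdot1_{\{\eta_n(x)\ne\eta^*(x)\}}\,\PROB_X(dx)\le2P\Gamma_{\hat u}.
\end{equation}

In the \textit{first step} we compare the logistic loss with $\Gamma_u$. Let
\[
R_n(u)=\frac1{n\beta_n}\sum_{i=1}^n\big(\varphi(\beta_nY_iu(X_i))-\varphi(\beta_nY_i\eta^*(X_i))\big),
\]
so that $R_n(\hat u)=\min_tR_n(u_t)$. We have $\varphi(z)=\log2-z/2+\psi(z)$ with $\psi(z)=\log\cosh(z/2)$. The function $\psi$ is even, and $0\le\psi'(z)\le z/4$ for $z\ge0$. Therefore
\[
0\le\psi(\beta_n)-\psi(\beta_nu(x))\le\frac{\beta_n^2}4(1-|u(x)|)\le\frac{\beta_n^2}2\Delta_u(x).
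\]
Since $\beta_n/2\le\epsilon/16$, it follows that
\begin{equation}\label{sandwich}
P_n\Gamma_u-\frac\epsilon{16}P_n\Delta_u\le R_n(u)\le P_n\Gamma_u.
\end{equation}

In the \textit{second step} we construct outer weights which are good at all times. Let $\J=\{k:\vartheta_k^{(0)}\in\Theta^*\}$ and let $E$ be the event $|\J|\ge\omega K_n/2$. Since $|\J|$ is binomially distributed, Chebyshev's inequality and (\ref{many}) yield
\[
\PROB(E^c)\le\frac4{\omega K_n}\le\frac1n.
\]
On $E$, set $w_k^*=1/|\J|$ for $k\in\J$ and $w_k^*=0$ otherwise, and let $u_t^*=f_{\bw^*,\bt^{(t)}}/\beta_n$. By (\ref{many}),
\begin{equation}\label{wstar}
\|\bw^*\|^2=\frac1{|\J|}\le\frac2{n^2\sqrt{K_n}},\qquad\frac{c_3^2}{\delta^2|\J|}\le\frac1n.
\end{equation}
Fix $t$. By (\ref{inner}), at most $c_3^2/\delta^2$ indices $k$ satisfy $\|\vartheta_k^{(t)}-\vartheta_k^{(0)}\|>\delta$. For every other $k\in\J$, (\ref{good}) shows that $u=u_{\vartheta_k^{(t)}}$ equals $\eta^*$ on $supp(X)\cap\{|2m-1|>\epsilon\}$, so that $P\Gamma_u\le\epsilon G(\epsilon)$ by (\ref{PG}). For the exceptional indices we use $P\Gamma_u\le1$. Averaging over $\J$ gives, on $E$,
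\begin{equation}\label{comparator}
P\Gamma_{u_t^*}\le\epsilon G(\epsilon)+\frac1n\qquad(t=0,\dots,t_n).
\end{equation}

In the \textit{third step} we show that on $E$
\begin{equation}\label{opt}
R_n(\hat u)\le\max_tP_n\Gamma_{u_t^*}+\frac2n.
\end{equation}
We apply Lemma \ref{le1} to the convex functions $H_t=F_n(\cdot,\bt^{(t)})$. Because $|\varphi'|\le1$, their gradients have norm at most $\beta_n\sqrt{K_n}$. If $t_n\ge nK_n$, part a) of the lemma and (\ref{wstar}) give
\[
R_n(\hat u)\le\max_tR_n(u_t^*)+\frac{\|\bw^*\|^2}{2\beta_n}+\frac{\beta_nK_n}{2t_n}\le\max_tR_n(u_t^*)+\frac2n,
\]
and (\ref{opt}) follows from (\ref{sandwich}). Now let $t_n\le\sqrt{K_n}$. From $\varphi'(0)=-1/2$ and $\bt^{(1)}=\bt^{(0)}$ we get
\[
\langle\nabla H_0(0),\bw^{(1)}-\bw^*\rangle
=-\frac{\beta_n}{2n}\sum_{i=1}^nY_i\,(u_1(X_i)-u_0^*(X_i))
=\beta_n\left(P_n\Gamma_{u_1}-P_n\Gamma_{u_0^*}\right).
\]
So (\ref{sandwich}), part b) of the lemma and (\ref{wstar}) give
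\[
R_n(\hat u)\le R_n(u_1)\le P_n\Gamma_{u_1}\le P_n\Gamma_{u_0^*}+\frac{t_n\|\bw^*\|^2}{4\beta_n}\le P_n\Gamma_{u_0^*}+\frac1{2n}.
\]

In the \textit{fourth step} we pass from $P_n$ to $P$. Let $Z$ be the random variable of Lemma \ref{le2} and put $Z'=Z+\epsilon G(\epsilon)/2$. That lemma applies simultaneously to $\hat u$ and to all $u_t^*$. Together with (\ref{sandwich}), (\ref{opt}) and (\ref{comparator}) it shows that on $E$
\begin{align*}
\frac12P\Gamma_{\hat u}&\le P_n\Gamma_{\hat u}-\frac\epsilon{16}P_n\Delta_{\hat u}+Z'
\le\max_tP_n\Gamma_{u_t^*}+\frac2n+Z'\\
&\le\frac32\max_tP\Gamma_{u_t^*}+\frac2n+2Z'
\le\frac52\epsilon G(\epsilon)+\frac7{2n}+2Z.
\end{align*}
The variable $Z$ depends only on the sample, so it is independent of $E$. The left-hand side of (\ref{compare}) is at most $1$ on $E^c$. Taking expectations we obtain
\[
\EE(\eta_n)\le\frac1n+10\,\epsilon G(\epsilon)+\frac{14}n+168\cdot\frac{\log(2\NN_n(\U))}{n\epsilon},
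\]
which implies the assertion because $15\le32\log2$.\hfill$\Box$

\section{Proofs of the main results}\label{se5}

\subsection{Proof of Theorem \ref{th1}}
Let $L$ be the depth in Lemma \ref{le5} and set $N_0=L+2$. We prove the following inequality. Suppose that (\ref{Kt}) holds and that
\begin{equation}\label{range}
c_8\le h\le n,\qquad c_9(h\log h)^{-1/\gamma}\le\epsilon\le1,\qquad\frac1n\le\beta_n\le\frac\epsilon8,
\end{equation}
with sufficiently large constants $c_4,c_8,c_9$. Then every distribution in $\CC_0$ satisfies
\begin{equation}\label{oracle}
\EE(\eta_n)\le10\,\epsilon\,G(\epsilon)+c_{10}\cdot\frac{h\log n}{n\epsilon}.
\end{equation}

This implies the theorem. In part a), both $h\log h$ and $h\log n$ are of exact order $n^{\gamma/(2+\alpha+\gamma)}$. Hence $\epsilon=c\cdot n^{-1/(2+\alpha+\gamma)}$, with a large constant $c\ge8$, satisfies (\ref{range}) for large $n$. Since $G(\epsilon)\le C\epsilon^\alpha$, both terms in (\ref{oracle}) are $O(n^{-(1+\alpha)/(2+\alpha+\gamma)})$. In part b) we take $\epsilon=1/C$, for which the first term vanishes.

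We derive (\ref{oracle}) from Theorem \ref{th5}.

In the \textit{first step} we choose $\Theta$. Let it consist of all weight vectors with at most $\tau$ nonzero entries in each of the rows and columns listed in (I2). The projection in (\ref{gdt}) ensures $\bt^{(t)}\in\Theta^{K_n}$ and $\|\bt^{(t)}-\bt^{(0)}\|\le c_3$. Since $F_n(0,\cdot)$ is constant, $\bt^{(1)}=\bt^{(0)}$. Thus (\ref{inner}) holds.

In the \textit{second step} we choose $\Theta^*$ and verify (\ref{good}). Apply Lemma \ref{le5} with $S=\lfloor h/2\rfloor$, and then Lemma \ref{le6} to the resulting function. We obtain a weight vector $\bar\vartheta$ such that, with $\delta=n^{-c_{11}}/2$,
\[
\|f_\vartheta-(2m-1)\|_{\infty,[-A,A]^{dl}}\le c\,(h\log h)^{-1/\gamma}+\frac1n\le\frac\epsilon2+\frac\epsilon8
\qquad\mbox{if }\|\vartheta-\bar\vartheta\|_\infty\le2\delta.
\]
Let $\Theta^*=\{\vartheta\in\Theta:\|\vartheta-\bar\vartheta\|_\infty\le\delta\}$. The last inequality applies to every $\vartheta$ within Euclidean distance $\delta$ of a point of $\Theta^*$. For such $\vartheta$ and for $x\in[-A,A]^{dl}$ with $|2m(x)-1|>\epsilon$ we get $\eta^*(x)f_\vartheta(x)\ge3\epsilon/8\ge\beta_n$.

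In the \textit{third step} we verify (\ref{many}). Step (I2) concerns at most $ch$ rows and columns. Each has length $d_{model}\le In$ and contains at most one nonzero entry of $\bar\vartheta$. So with probability at least $(In)^{-ch}$ all positions of nonzero entries of $\bar\vartheta$ survive (I2), and by Lemma \ref{le6} none of them is affected by (I3). Condition on such an outcome of (I2). Then $\vartheta_1^{(0)}$ and $\bar\vartheta$ agree at all positions set to zero. At most $ch$ weights remain, including the biases and the final network. Since $\|\bar\vartheta\|_\infty\le n\le c_1n^{c_2}$, each of them independently falls within $\delta$ of its target with probability at least $\delta/(2c_1n^{c_2})$. Hence $\omega\ge n^{-c'h}$, and (\ref{many}) follows from $K_n\ge n^{c_4h}$ if $c_4$ is large.

Finally, Lemma \ref{le3} gives $\log(2\NN_n(\U))\le c\,h\log n$, and Theorem \ref{th5} yields (\ref{oracle}).\hfill$\Box$

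\subsection{Proof of Theorem \ref{th2}}
We use Assouad's method. Let $(p,K)$ attain the maximum in (\ref{gamma}), with $K\le dl$ and $p=q+s$. All coordinates of $X$ after the $K$-th will be zero, so we work in $\R^K$.

In the \textit{first step} we construct a family of distributions. Fix an infinitely differentiable $\Phi:\R^K\to[0,1]$ with $\Phi(0)=1$ and support in $(-1/2,1/2)^K$. For $M\in\N$ and $b_\bj\in[-1,1]$ let
\begin{equation}\label{bumps}
g_b(x)=M^{-p}\sum_{\bj\in\{1,\dots,M\}^K}b_\bj\,\Phi(Mx-\bj).
\end{equation}
The summands have disjoint supports, so the derivatives of $g_b$ of order $i\le q+1$ are bounded by $cM^{i-p}$. The increments of those of order $q$ are thus at most $c\min\{M^{-s},M^{1-s}\|x-z\|\}\le c\|x-z\|^s$. Hence $g_b$ is $(p,c)$-smooth, uniformly in $M$ and $b$.

Let $(p',K')\in\P$ have minimal $p'$. There is an odd $(p',c)$-smooth function $\zeta:\R\to\R$ with $\zeta(t)=t^{\bar p}$ on $[0,1]$. Indeed, if $p'\le1$ we continue it as a constant beyond $1$, and if $p'>1$ we cut off the identity smoothly. We may regard $\zeta$ as a function of $K'$ variables. With $\mathbf 1=(1,\dots,1)$ and signs $b_\bj\in\{-1,1\}$ set
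\[
m_b(x)=\frac12+\frac12\,(\underbrace{\zeta\circ\dots\circ\zeta}_{\kappa-1})\big(g_b(x)+\Phi(x+\mathbf 1)\big).
\]
Then $0\le m_b\le1$, and $m_b\in\HH(\kappa,\P,C)$ for large $C$. Moreover, $m_b(-\mathbf 1)=1$ and $m_b(\bj/M)=(1+b_\bj\epsilon)/2$, where $\epsilon=M^{-p\bar p^{\kappa-1}}=M^{-K/\gamma}$. Let $M$ be the smallest integer for which
\[
\epsilon\le\min\left\{1/2,(8n)^{-1/(2+\alpha+\gamma)}\right\}.
\]
Then $\epsilon\ge c\,n^{-1/(2+\alpha+\gamma)}$. Let $X$ have mass $\epsilon^\alpha M^{-K}=\epsilon^{\alpha+\gamma}$ at each point $\bj/M$ and mass $1-\epsilon^\alpha$ at $-\mathbf 1$. We have $G(t)=0$ for $t<\epsilon$ and $G(t)=\epsilon^\alpha$ for $\epsilon\le t<1$. So $G(t)\le t^\alpha$ for all $t>0$, and all these distributions belong to $\CC_\alpha$.

In the \textit{second step} we bound the average error. If $b$ and $b'$ differ in one sign, the Kullback-Leibler divergence between the two laws of the sample is
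\[
n\,\epsilon^{\alpha+\gamma}\cdot\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4n\epsilon^{2+\alpha+\gamma}\le\frac12.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for each $\bj$, the average over $b$ of $\PROB\{\tilde\eta_n(\bj/M)\ne b_\bj\}$ is at least $1/4$. By (\ref{excess}) the average of $\EE(\tilde\eta_n)$ is at least $\epsilon^{1+\alpha}/4$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Condition on the first $n'$ observations and on all initializations. The candidates then form a fixed class $\U$ of at most $n^2$ functions with values in $\{-1,1\}$. For such functions $\Gamma_u(x,y)=1_{\{u(x)\ne y\}}-1_{\{\eta^*(x)\ne y\}}$, so $\hat\eta_n$ minimizes the mean of $\Gamma_u$ over the last $n-n'$ observations. We apply Lemma \ref{le2} to these observations, once for $\hat\eta_n$ and once for an arbitrary candidate $u$, and get
\[
\frac12P\Gamma_{\hat\eta_n}\le\frac32P\Gamma_u+\epsilon G(\epsilon)+2Z.
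\]
Hence the candidate $\eta_{n',h,N}$ with any given parameters $(h,N)$ satisfies, for every $\epsilon\in(0,1]$,
\[
\EE(\hat\eta_n)\le3\,\EE(\eta_{n',h,N})+2\epsilon G(\epsilon)+84\cdot\frac{\log(2n^2)}{(n-n')\epsilon}.
\]
Take $N=N_0$ and $h$ as in Theorem \ref{th1} for the sample size $n'$. For large $n$ this is a candidate, and (\ref{Kt}) holds because $h\log n=o(n)$ and $n\le e^{n/2}$. So Theorem \ref{th1} bounds the first term. The other two terms are of at most the same order if we choose $\epsilon=n^{-1/(2+\alpha+\gamma)}$ for $\alpha<\infty$ and $\epsilon=1/C$ for $\alpha=\infty$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}
Let $M$ be so large that $M^p\ge k$ and $M^{p^2}\ge2$, and let $\epsilon$ be the power of two in $(M^{-p^2}/2,M^{-p^2}]$. Given an example, set $X=\bi/M$ and let $Y$ be its label multiplied by an independent random sign with mean $2\epsilon$. Then $2m(\bi/M)-1=\epsilon\chi(\bi)$. On the support of $X$ this means
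\[
m(x)=g\Big(\sum_{j=1}^kg_j(x^{(j)})\Big),\qquad g(t)=\frac12+\frac\epsilon2\cos(\pi M^pt),
\]
where $g_j$ is the univariate function (\ref{bumps}) with coefficients $b_{j,1},\dots,b_{j,M}$.

The $g_j$ are $(p,c)$-smooth. So is $g$, by the argument following (\ref{bumps}) with $M^p$ in place of $M$. All partial sums of the $g_j$ lie in $[0,1]$. The sum can therefore be computed in exactly $\kappa-2\ge\lceil\log_2k\rceil$ levels, using two fixed smooth functions with compact support which equal $t_1+t_2$ and $t_1$ on $[0,1]^2$. Regarding all these functions as functions of $K$ variables, we see that the distribution of $(X,Y)$ belongs to $\CC_0$.

By (\ref{excess}), $\PROB\{\tilde\eta_n(\bi/M)\ne\chi(\bi)\}=\EE(\tilde\eta_n)/\epsilon\le c\,n^{-\rho}M^{p^2}$. This is at most $1/10$ for some $n=O(M^{p^2/\rho})$.\hfill$\Box$

\appendix
\section{Supplementary material}

\subsection{A result for gradient descent}
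Part a) of the next lemma is the usual regret bound for projected gradient descent, cf.\ Lemma 1 in Kohler and Krzy\.zak (2023).

\begin{lemma}\label{le1}
Let $H_0,\dots,H_{t_n-1}$ be convex and differentiable on $\R^{K_n}$ with $\|\nabla H_t\|\le D$ on $\W$. Let $\bw^{(0)}=0$ and $\bw^{(t+1)}=Proj_\W(\bw^{(t)}-\nabla H_t(\bw^{(t)})/t_n)$. Then for all $\bw^*\in\W$
\begin{align*}
\mbox{\textbf{a)}}\quad&\frac1{t_n}\sum_{t=0}^{t_n-1}\left(H_t(\bw^{(t)})-H_t(\bw^*)\right)\le\frac{\|\bw^*\|^2}2+\frac{D^2}{2t_n},\\
\mbox{\textbf{b)}}\quad&\langle\nabla H_0(0),\bw^{(1)}-\bw^*\rangle\le\frac{t_n\|\bw^*\|^2}4.
\end{align*}
\end{lemma}

\noindent\textbf{Proof.} The projection does not increase the distance to $\bw^*$. Expanding the square and using convexity, we get
\[
\|\bw^{(t+1)}-\bw^*\|^2\le\|\bw^{(t)}-\bw^*\|^2-\frac2{t_n}\left(H_t(\bw^{(t)})-H_t(\bw^*)\right)+\frac{D^2}{t_n^2}.
\]
Summation over $t$ gives a). For b), let $v=-\nabla H_0(0)/t_n$. Since $\bw^{(1)}=Proj_\W v$, we have $\langle v-\bw^{(1)},\bw^*-\bw^{(1)}\rangle\le0$. Hence
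\[
\langle v,\bw^*-\bw^{(1)}\rangle\le\langle\bw^{(1)},\bw^*\rangle-\|\bw^{(1)}\|^2\le\|\bw^*\|^2/4.
\]
\hfill$\Box$

\subsection{Generalization error}

\begin{lemma}\label{le2}
Let $\U$ be a class of functions with values in $[-1,1]$, let $0<\epsilon\le1$, and define $\Delta_u$ and $\Gamma_u$ by (\ref{DG}). There is a function $Z$ of the sample with
\[
\EXP Z\le21\cdot\frac{\log(2\NN_n(\U))}{n\epsilon}
\]
such that all $u$ in the convex hull of $\U$ satisfy
\[
|P_n\Gamma_u-P\Gamma_u|+\frac\epsilon{16}P_n\Delta_u\le\frac12P\Gamma_u+\frac\epsilon2G(\epsilon)+Z.
\]
\end{lemma}

\noindent\textbf{Proof.} Write $\NN=\NN_n(\U)$. For $\mu\in(0,1]$ and a function $s(x,y)$ with values in $\{-1,1\}$ let
\[
Z(s,\mu)=\sup_{u\in\U}\big\{|(P_n-P)(s\Delta_u)|-\mu(P_n+P)\Delta_u\big\}.
\]
The expression in braces is convex in $u$. So the supremum does not change if $\U$ is replaced by its convex hull.

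In the \textit{first step} we show
\begin{equation}\label{offset}
\EXP Z(s,\mu)\le\frac{\log(2\NN)}{\mu n}+\frac2n.
\end{equation}
By Jensen's inequality, replacing $P$ by the empirical measure $P_n'$ of an independent copy of the sample can only increase the expectation. Exchanging the $i$-th observations of the two samples changes neither their joint law nor $P_n+P_n'$. We make these exchanges according to independent uniform signs $\xi_1,\dots,\xi_n$, split the supremum into two, and absorb $s(X_i,Y_i)$ into $\xi_i$. This gives
\[
\EXP Z(s,\mu)\le2\,\EXP\sup_{u\in\U}\left\{\Big|\frac1n\sum_{i=1}^n\xi_i\Delta_u(X_i)\Big|-\frac\mu n\sum_{i=1}^n\Delta_u(X_i)\right\}.
\]
Condition on the sample. Passing to a cover with $\NN$ elements lowers the supremum by at most $(1+\mu)/(2n)\le1/n$. What remains is the maximum of $2\NN$ variables of the form $V=n^{-1}\sum_i(\pm\xi_i-\mu)a_i$ with fixed $a_i\in[0,1]$. Each of them satisfies
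\[
\EXP e^{2\mu nV}=\prod_{i=1}^n\cosh(2\mu a_i)\,e^{-2\mu^2a_i}\le\prod_{i=1}^ne^{2\mu^2(a_i^2-a_i)}\le1.
\]
By Jensen's inequality the expected maximum is at most $\log(2\NN)/(2\mu n)$, which proves (\ref{offset}).

In the \textit{second step} we define $Z$. Let $\mu=\epsilon/16$, $Z_1=Z(y\eta^*(x),\mu)$, $Z_2=Z(1,1/2)$ and $Z=Z_1+4\mu Z_2$. By (\ref{offset}),
\[
\EXP Z\le\frac{16.5\log(2\NN)}{n\epsilon}+\frac{2.5}n\le\frac{21\log(2\NN)}{n\epsilon}.
\]
The definition of $Z_2$ gives $P_n\Delta_u\le3P\Delta_u+2Z_2$. Therefore
\[
|P_n\Gamma_u-P\Gamma_u|+\mu P_n\Delta_u\le\mu P\Delta_u+2\mu P_n\Delta_u+Z_1\le7\mu P\Delta_u+Z\le\frac\epsilon2P\Delta_u+Z.
\]
Splitting the integral according to whether $|2m-1|>\epsilon$, we get from (\ref{PG}) that $\epsilon P\Delta_u\le P\Gamma_u+\epsilon G(\epsilon)$. This completes the proof.\hfill$\Box$

\medskip
In the next lemma we count sign patterns directly. Passing through the VC dimension would cost a further logarithm.

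\begin{lemma}\label{le3}
Let $n\ge2$, $h\le n$ and $\beta_n>0$. Let $\Theta$ be the set of sparse weight vectors from the proof of Theorem \ref{th1}, and define $\U$ as in Section \ref{se4}. Then $\log(2\NN_n(\U))\le c\,h\log n$.
\end{lemma}

\noindent\textbf{Proof.} We use the following form of the bound of Warren (1968), see Corollary 2.1 in Goldberg and Jerrum (1995): if $k\ge W$, then $k$ real polynomials of degree at most $D\ge1$ in $W$ variables take at most $(8eDk/W)^W$ sign patterns in $\{-1,0,1\}^k$.

Fix $n$ inputs. Fix also $\tau$ admissible positions in each of the rows and columns in (I2), for which there are at most $d_{model}^{ch}\le n^{c'h}$ possibilities. The network then depends on $W\le ch$ real variables. We partition $\R^W$ in $2N+2$ rounds.

Suppose that on each cell of the current partition all components of $z_{r-1,1},\dots,z_{r-1,l}$, at all $n$ inputs, are polynomials of degree at most $8^{r-1}$ in the weights. For $r=1$ this holds with a single cell. We split each cell according to the signs of the at most $nhl^3$ differences $a_{r,s,i,j}-a_{r,s,i,j'}$. On each new cell all selected indices are constant, so the components of the $y_{r,i}$ are polynomials of degree at most $3\cdot8^{r-1}+3$. We split again according to the signs of the $nld_{ff}$ arguments of $\sigma$. Now the components of the $z_{r,i}$ are polynomials of degree at most $3\cdot8^{r-1}+5\le8^r$.

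After layer $N$ we split according to the signs of the $2n$ arguments of $\sigma$ in the final network. On each cell the $n$ outputs $f_\vartheta(x)$ are then polynomials of degree at most $8^N+2$. In the last round we split according to the signs of $f_\vartheta(x)-j\beta_n/n$ for all $n$ inputs $x$ and $j=-n,\dots,n$. If $\vartheta$ and $\vartheta'$ lie in the same final cell, then $|u_\vartheta-u_{\vartheta'}|\le1/n$ at all $n$ inputs.

Each round uses, on each cell, at most $cn^2$ polynomials of bounded degree. By repeating polynomials we may assume that there are at least $W$ of them. So each round multiplies the number of cells by at most $(c'n^2)^W$, and the total number of cells, over all choices of positions, is at most $n^{ch}$. One function from each cell, together with $0$, forms the required cover.\hfill$\Box$

\subsection{Approximation error}
We first approximate by circuits and then implement circuits by Transformer networks.

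\begin{definition}
A circuit is a finite directed acyclic graph, possibly with parallel edges, whose nodes are input variables or gates, and in which one node is marked as the output. A gate computes from the values $t_1,t_2,\dots$ of its predecessors either an affine function $a_0+\sum_ia_it_i$ (with any number of predecessors), or $t_1t_2$, or $\sigma(t_1)$. The size is the number of gates plus the number of edges. The depth of a node is the largest number of gates on a path ending in it. We write $\F(S,L)$ for the set of functions computed by circuits of size at most $S$, with all nodes of depth at most $L$ and all coefficients bounded in absolute value by $S$.
\end{definition}

\begin{lemma}\label{le4}
Let $p>0$, $K\in\N$ and $B\ge1$. There are $L=L(p,K)$ and $c=c(p,K,B,C)$ such that for every $(p,C)$-smooth $g:\R^K\to\R$ and every $S\ge c$ some $\tilde g\in\F(S,L)$ satisfies
\[
\|\tilde g-g\|_{\infty,[-B,B]^K}\le c\,(S\log S)^{-p/K}.
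\]
\end{lemma}

\noindent\textbf{Proof.} After an affine change of variables, which costs $K$ gates and changes $C$, we may work on $[0,1]^K$. Let $M\ge2$ be an integer and put $t=Mx$. The function
\[
\Lambda(v)=\prod_{i=1}^K\left(\sigma(v^{(i)}+1)-2\sigma(v^{(i)})+\sigma(v^{(i)}-1)\right)
\]
is nonnegative, vanishes outside $(-1,1)^K$, and is computed by a circuit of constant size. Its translates $\Lambda(t-\bj)$, $\bj\in\{0,\dots,M\}^K$, sum to $1$ on $[0,M]^K$. Write $p=q+s$, let $\Pi_\bj$ be the Taylor polynomial of degree $q$ of $v\mapsto g((\bj+v)/M)$ at $v=0$, and define $r_\bj$ on $[-1,1]^K$ by
\begin{equation}\label{taylor}
g\left(\frac{\bj+v}M\right)=\Pi_\bj(v)+M^{-p}r_\bj(v).
\end{equation}
The coefficients of $\Pi_\bj$ are bounded by a constant.

In the \textit{first step} we construct a small dictionary for the remainders. The derivatives of $r_\bj$ of order at most $q$ vanish at $0$. Those of order $q$ are H\"older continuous with exponent $s$ and a constant independent of $M$, because $M^{p-q}M^{-s}=1$. By integration, all derivatives of order at most $q$ are bounded by a constant. So the $r_\bj$ lie in one H\"older ball of order $p$ on $[-1,1]^K$.

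By the theorem of Kolmogorov and Tikhomirov (Theorem 2.7.1 in van der Vaart and Wellner (1996)), for every $\delta>0$ such a ball is covered by at most $\exp(c'\delta^{-K/p})$ balls of radius $\delta$ in the supremum norm. We choose $\delta=(2c'/\log M)^{p/K}$, so that there are at most $\sqrt M$ balls. From each ball which contains some $r_\bj$ we pick one such function $r$ and replace it by
\[
\sum_{\bi\in\{-Q,\dots,Q\}^K}r(\bi/Q)\,\Lambda(Qv-\bi),\qquad Q=\lceil M^{1/(2K)}\rceil.
\]
This changes $r$ on $[-1,1]^K$ by at most $c\,Q^{-\min\{p,1\}}=O((\log M)^{-p/K})$. We obtain functions $R_1,\dots,R_D$ with $D\le\sqrt M$, and indices $\nu(\bj)$, such that
\begin{equation}\label{dict}
\|r_\bj-R_{\nu(\bj)}\|_{\infty,[-1,1]^K}\le c\,(\log M)^{-p/K}\qquad\mbox{for all }\bj.
\end{equation}
Each $R_\nu$ is computed by a circuit of constant depth and size at most $cQ^K=O(\sqrt M)$.

In the \textit{second step} we arrange that each $R_\nu$ has to be evaluated only $3^K$ times. For $a\in\{0,1,2\}$ let $\theta_a:\R\to[-1,1]$ be the continuous function of period $3$ which equals $t-a$ on $[a-1,a+1]$ and is affine on $[a+1,a+2]$. It is piecewise affine with integer knots and slopes $1$ and $-2$. On $[0,M]$ it is therefore an affine function of $\sigma(t),\sigma(t-1),\dots,\sigma(t-M+1)$ with coefficients bounded by $3$. For $\ba\in\{0,1,2\}^K$ let $\theta_\ba(t)=(\theta_{a_1}(t^{(1)}),\dots,\theta_{a_K}(t^{(K)}))$. Let $\ba(\bj)$ be the componentwise residue of $\bj$ modulo $3$. Then $\theta_{\ba(\bj)}(t)=t-\bj$ whenever $\Lambda(t-\bj)\ne0$. By (\ref{taylor}) and (\ref{dict}), the function
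\[
\tilde g(x)=\sum_{\bj\in\{0,\dots,M\}^K}\Lambda(t-\bj)\cdot\left(\Pi_\bj(t-\bj)+M^{-p}R_{\nu(\bj)}(\theta_{\ba(\bj)}(t))\right)
\]
satisfies $\|\tilde g-g\|_{\infty,[0,1]^K}\le c\,(M^K\log M)^{-p/K}$.

In the \textit{third step} we count. The $3K$ numbers $\theta_a(t^{(i)})$ need size $O(M)$. The $3^KD$ numbers $R_\nu(\theta_\ba(t))$ need size $O(D\sqrt M)=O(M)$. Given these, each summand of $\tilde g$ needs constant size. All coefficients are $O(M)$, and the depth depends only on $p$ and $K$. Hence $\tilde g\in\F(c'M^K,L)$. For large $S$ the choice $M=\lfloor(S/c')^{1/K}\rfloor$ gives the assertion.\hfill$\Box$

\begin{lemma}\label{le5}
There are $L=L(\kappa,\P)$ and a constant $c$ such that for every $m\in\HH(\kappa,\P,C)$ and every $S\ge c$ some $f\in\F(S,L)$ satisfies
\[
\|f-(2m-1)\|_{\infty,[-A,A]^{dl}}\le c\,(S\log S)^{-1/\gamma}.
\]
\end{lemma}

\noindent\textbf{Proof.} The representation of $m$ involves at most $\nu=\nu(\kappa,\P)$ smooth functions $g$. Replace each of them by the function $\tilde g$ of Lemma \ref{le4} with size $\lfloor S/(\nu+2)\rfloor$ and $B=\max\{A,C\}+1$, and append the gate $t\mapsto2t-1$. The resulting function belongs to $\F(S,L)$ for some $L=L(\kappa,\P)$.

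Let $\gamma_0=\max_{(p,K)\in\P}K/p$, and let $e_i$ be the largest error on $[-A,A]^{dl}$ among the intermediate functions of level $i$, so that $e_0=0$. The exact intermediate functions are bounded by $B-1$ on this cube. Each $g$ is H\"older continuous with exponent $\min\{p,1\}\ge\bar p$. So if $e_{i-1}\le1$, the approximate arguments lie in $[-B,B]$ and
\[
e_i\le c\,(S\log S)^{-1/\gamma_0}+c\,e_{i-1}^{\bar p}.
\]
For large $S$, induction gives $e_i\le c\,(S\log S)^{-\bar p^{\,i-1}/\gamma_0}\le1$ for $i=1,\dots,\kappa$. The assertion follows from $\bar p^{\,\kappa-1}/\gamma_0=1/\gamma$.\hfill$\Box$

\begin{lemma}\label{le6}
Let $f\in\F(S,L)$ be a function on $\R^{dl}$, where $S\ge1$. Let $N\ge L+2$ and $S+dl+d+l\le h\le n$. Then there is a weight vector $\bar\vartheta$ with the following properties.

\noindent\textbf{a)} We have $\|\bar\vartheta\|_\infty\le n$. Each row and column listed in (I2) contains at most one nonzero entry of $\bar\vartheta$, and $\bar\vartheta$ vanishes at the positions listed in (I3).

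\noindent\textbf{b)} There is a constant $c_{11}$, depending only on $N,d,l,d_{key}$ and $A$, such that $\|\vartheta-\bar\vartheta\|_\infty\le n^{-c_{11}}$ implies $\|f_\vartheta-f\|_{\infty,[-A,A]^{dl}}\le1/n$.
\end{lemma}

\noindent\textbf{Proof.} In the \textit{first step} we construct $\bar\vartheta$ with $f_{\bar\vartheta}=f$. Append the affine gate $t\mapsto t$ to the output of the circuit, and assign to it the component $d+l+2$ of $\R^{d_{model}}$. There are at most $dl+S\le h-1$ other nodes. Give each of them its own head $s\in\{2,\dots,h\}$ and the component $(s-1)I+1$, which is the first component to which this head writes. All assigned components are zero in $z_{0,1},\dots,z_{0,l}$.

We write the value of each node of depth $r$ into its component in layer $r+1$, for all $l$ tokens at once. Nothing else is ever added to any component. The residual connections therefore preserve the values already written, as well as the first $d+l+1$ components. All weights not mentioned below are zero, and a row is said to read a component if it is the corresponding unit vector.
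\begin{itemize}
\item For the input node $x_j^{(a)}$, the first rows of the query, key and value matrices of its head read the components $d+1$, $d+1+j$ and $a$, respectively. For each token $i$ the score is $1$ at token $j$ and $0$ at all other tokens. So the head writes $x_j^{(a)}$.
\item For a gate $t_1t_2$, the first rows of the query, key and value matrices of its head read the components of $t_1$ and $t_2$ and the component $d+1$, respectively. All scores equal $t_1t_2$ and all values equal $(1,0,\dots,0)$. So the head writes $t_1t_2$.
\item A gate $\sigma(t_1)$ uses one hidden neuron of the feedforward part.
\item A gate $a_0+\sum_ia_it_i$ uses one entry of the bias $b_{r+1,2}$ for $a_0$ and two hidden neurons for each term $a_it_i=a_i\sigma(t_i)-a_i\sigma(-t_i)$.
\end{itemize}
Each hidden neuron reads one component and writes to one component. A layer needs at most $2(S+1)\le d_{ff}-(d+l+1)$ hidden neurons, so we can leave the first $d+l+1$ unused. The first head is not used, and neither is any row of a query or key matrix other than the first. The final network computes $\sigma(z)-\sigma(-z)=z$. Thus $f_{\bar\vartheta}=f$, and a) holds.

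In the \textit{second step} we prove b). Let $\rho=\|\vartheta-\bar\vartheta\|_\infty\le1$ and $x\in[-A,A]^{dl}$. The evaluation of a network at $x$ consists of a number of consecutive stages which depends only on $N$. In each stage, every new number arises from weights and earlier numbers by one of five operations: a product of two numbers, a sum of at most $cn$ numbers, an application of $\sigma$, a maximum of $l$ scores, or the selection of the value at the maximizing token. Hence all numbers occurring for $\vartheta$ or $\bar\vartheta$ are bounded by $n^c$. On this range each of the first four operations increases the largest difference between corresponding numbers of the two networks by at most a factor $n^{c'}$.

It remains to consider the selection. In the heads of layer $1$ which belong to input nodes, the largest score under $\bar\vartheta$ exceeds all others by $1$. If $\rho\le n^{-c}$ with a large $c$, the scores change by less than $1/2$, so both networks select the same token. In all other heads of all layers, the values $\bar v_1,\dots,\bar v_l$ under $\bar\vartheta$ coincide, being all $0$ or all $(1,0,\dots,0)$. If $\vartheta$ selects token $j$ with value $v_j$ and $\bar\vartheta$ selects token $j'$, then $v_j-\bar v_{j'}=v_j-\bar v_j$. In both cases the selection does not increase the largest difference.

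Induction over the stages gives $|f_\vartheta(x)-f_{\bar\vartheta}(x)|\le n^{c'}\rho$ for all $\rho\le n^{-c}$, which proves b).\hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{AT} Audibert, J.-Y., and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.

\bibitem{BM} Barak, B., and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{Conference on Learning Theory}.

\bibitem{BHLM} Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20.

\bibitem{DLS} Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. \emph{Advances in Neural Information Processing Systems} 26.

\bibitem{DGL} Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

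\bibitem{FPV} Feldman, V., Perkins, W., and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM Journal on Computing} 47.

\bibitem{GJ} Goldberg, P. W., and Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.

\bibitem{GKS} Gurevych, I., Kohler, M., and \c{S}ahin, G. G. (2022). On the rate of convergence of a classifier based on a Transformer encoder. \emph{IEEE Transactions on Information Theory} 68.

\bibitem{KK23} Kohler, M., and Krzy\.zak, A. (2023). On the rate of convergence of an over-parametrized Transformer classifier learned by gradient descent. arXiv:2312.17007 (version of June 20, 2024).

\bibitem{KK25} Kohler, M., and Krzy\.zak, A. (2025). Estimation of hierarchical composition models by deep neural network regression estimates learned by gradient descent. Preprint, Technische Universit\"at Darmstadt.

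\bibitem{KKM} Kohler, M., Krzy\.zak, A., and Molinero R\"omer, V. (2026). Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent. arXiv:2608.25718.

\bibitem{KL} Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics} 49, 2231--2249.

\bibitem{LS} Lai, Y., and Sun, D. (2026). Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555.

\bibitem{La} Lecu\'e, G. (2007a). Optimal rates of aggregation in classification under low noise assumption. \emph{Bernoulli} 13. arXiv:math/0603447.

\bibitem{Lb} Lecu\'e, G. (2007b). Simultaneous adaptation to the margin and to complexity in classification. \emph{Annals of Statistics} 35. arXiv:math/0509696.

\bibitem{LRS} Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

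\bibitem{FT} \emph{Minimax-optimal Transformer classification for functional data with a dense-sparse phase transition} (2026). arXiv:2612.09337.

\bibitem{Na} Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem{NL} Nagler, T., and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

\bibitem{SH} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics} 48, 1875--1897.

\bibitem{SYZ} Shen, Z., Yang, H., and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 157, 101--135.

\bibitem{Ts} Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics} 32, 135--166.

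\bibitem{VW} van der Vaart, A. W., and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{Va} Vaswani, A., et al. (2017). Attention is all you need. \emph{Advances in Neural Information Processing Systems} 30.

\bibitem{Wa} Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 167--178.

\bibitem{Ya} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.

\bibitem{ZSZ24} Zhang, Z., Shi, L., and Zhou, D.-X. (2024). Classification with deep neural networks and logistic loss. \emph{Journal of Machine Learning Research} 25. arXiv:2307.16792.

\bibitem{ZSZ25} Zhang, Z., Shi, L., and Zhou, D.-X. (2025). Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.

\end{thebibliography}

\end{document}
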